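# Cone convexity and the chord inequality characterize Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the spectral decomposition associated with a circular cone, smooth nonaffine cone-convex functions exist only when the half-aperture is at least 45°, while the larger spectral value is monotone only when it is at most 45°. We ask whether some other cone or decomposition can have both properties without a Jordan algebra behind it, and we show that none can. Let $V$ be a complete order unit space, such as $\mathbb R^n$ ordered by a proper cone. If one nonaffine function on an open interval extends from the axis of $V$ to a cone-convex map lying below its chords, then $V$ is a JB-algebra; in finite dimensions, the cone is symmetric. Near the axis, the extension is the Jordan functional calculus. No smoothness, homogeneity or algebraic structure is assumed. As a consequence, a positive, affinely covariant functional calculus on $V$ is a Jordan calculus exactly when its standard deviation is subadditive in every state.

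**MSC:** 26B25; 17C65; 46B40; 47A63; 90C25

**Keywords:** cone convexity; circular cone; chord inequality; symmetric cone; JB-algebra

## 1 Introduction

Vector-valued functions defined through spectral values are a basic tool of conic optimization. For symmetric cones they come from a Euclidean Jordan algebra [1], and their convexity is closely tied to matrix convexity [2, 3]. A much studied substitute for the Jordan spectral decomposition is the one attached to the circular cone
$$\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge |x_2|\cot\theta\},\qquad \theta\in(0,90^\circ),$$
where $|\cdot|$ is the Euclidean norm [4, 5]. Write $e=(1,0)$ and $x_2=|x_2|\bar x_2$ with $|\bar x_2|=1$. The decomposition is
$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\qquad \lambda_1(x)=x_1-|x_2|\cot\theta,\quad \lambda_2(x)=x_1+|x_2|\tan\theta, \tag{1}$$
with $u_x^{(2)}=(\cos^2\theta,\ \sin\theta\cos\theta\,\bar x_2)$ and $u_x^{(1)}=e-u_x^{(2)}$. A scalar function $f$ induces the map $f^{\mathcal L_\theta}(x)=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}$.

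Two results of Zhou, Chen and Hung [4] point in opposite directions. For a nonaffine $C^2$ function $f$, convexity of $f^{\mathcal L_\theta}$ in the cone order requires $\theta\ge45^\circ$ [4, Theorem 2.1]. On the other hand, $\lambda_2$ is monotone in that order for $\theta\le45^\circ$ [4, Theorem 3.2(d)], and it is not monotone for larger angles. The two ranges meet only where (1) is a Jordan decomposition. Is this an accident of formula (1)? *Could a cone with no Jordan structure, equipped with a better decomposition of any length, have both properties?*

We answer this in a setting that needs no decomposition at all. A *complete order unit space* is a real vector space $V\neq\{0\}$ with a pointed convex cone $K$ and an element $e\in K$ such that
$$\|x\|:=\inf\{t>0\mid -te\preceq x\preceq te\}$$
is a complete norm for which $K$ is closed. Here $x\preceq y$ means $y-x\in K$. Any proper cone in $\mathbb R^n$, with any interior point $e$, is an example. Put
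$$m(x):=\max\{t\mid te\preceq x\},\qquad M(x):=\min\{t\mid x\preceq te\},$$
and, for an open interval $J$, let $S_J:=\{x\mid m(x),M(x)\in J\}$. We call $F:S_J\to V$ an *extension* of $f:J\to\mathbb R$ if $F(te)=f(t)e$ for $t\in J$. The extension is *admissible* if it is $K$-convex,
$$F(\beta x+(1-\beta)y)\preceq\beta F(x)+(1-\beta)F(y),\qquad\forall\beta\in[0,1], \tag{2}$$
and satisfies the *chord inequality*
$$F(x)\preceq\frac{f(a)(be-x)+f(b)(x-ae)}{b-a}\qquad\text{whenever } a<b\text{ lie in }J\text{ and } ae\preceq x\preceq be. \tag{3}$$
For $f(t)=t^2$, (3) has the form of the Bhatia–Davis bound on the variance [6]. For decompositions such as (1) and convex $f$, it follows from monotonicity of the largest spectral value, as shown in Section 3.

A JB-algebra is a real Jordan algebra with a complete norm satisfying $\|xy\|\le\|x\|\|y\|$ and $\|x\|^2=\|x^2\|\le\|x^2+y^2\|$, see [7, 8]. We say that $V$ is *of Jordan type* if it has a product making it a JB-algebra with unit $e$ and cone of squares $K$. In that case $f(x)$ denotes the continuous functional calculus. In finite dimensions, $V$ is of Jordan type exactly when $K$ is homogeneous and self-dual for some inner product [1]. In particular $\mathcal L_\theta$ is of Jordan type for every $\theta$, but (1) is its Jordan decomposition only for $\theta=45^\circ$.

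Our main result, Theorem 2.2, says that *$V$ is of Jordan type if and only if some nonaffine function has an admissible extension*. The interval $J$ may be arbitrarily short, so two inequalities on a small ball produce the whole algebra. Theorem 2.3 adds that every admissible extension equals $f(x)$ near the axis $Je$. Section 3 answers the question above and gives two further characterizations.

The closest earlier results recognize Jordan structure from other data. Segal [9] axiomatized systems in which each element has a functional calculus, and Sherman [10] and Lowdenslager [11] showed that the product obtained by polarizing the square need not be bilinear. For spaces with a spectral theory based on compressions, Alfsen and Shultz [7, Theorem 9.43] and Jenčová and Pulmannová [12, Theorem 4.2] obtain a JB-algebra from an identity between compressions. Walsh [13] in finite dimensions, and Roelands and Tiersma [14] in general, obtain one from an order-anti-automorphism of the open cone that is homogeneous of degree $-1$. Our criterion is local and involves no compressions, bijectivity or homogeneity. We do not use these characterizations, and we know of no earlier one based on convexity of a single function.

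We close with some notation. The set $\Sigma$ of *states* consists of the linear functionals $\rho$ that are nonnegative on $K$ and satisfy $\rho(e)=1$. It is weak* compact, and $m(x)$ and $M(x)$ are the minimum and maximum of $\rho(x)$ over $\Sigma$. Thus inequalities in $V$ can be tested on states, and $\|x\|=\max\{M(x),-m(x)\}$. Two standard facts will be used.

- **(F1)** A $K$-convex map bounded by $C$ on a ball of radius $2R$ is Lipschitz, with constant $2C/R$, on the concentric ball of radius $R$. This is the scalar statement applied to each state.
- **(F2)** If $d(t)$ is a $C^1$ curve in $V$, the right derivative of $M(d(t))$ is the maximum of $\rho(d'(t))$ over the states with $\rho(d(t))=M(d(t))$. The same holds for $m$, with minima.

## 2 Cone convexity and Jordan structure

We first treat maps that behave like a square, and then reduce admissible extensions to that case. Call $X:V\to V$ *facial* if
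$$\rho(X(x+h))=\rho(X(x))\qquad\text{whenever } x\in V,\ h\in K,\ \rho\in\Sigma,\ \rho(h)=0.$$
This says that both $X$ and $-X$ are quasimonotone in the sense of Volkmann [15]. Linear combinations and translates of facial maps are facial.

Part (a) of the next lemma combines the Mazur–Ulam theorem with an idea of Crandall and Tartar [16], that order-preserving maps commuting with translations are nonexpansive. Part (b) is known [17], and we include its short proof.

**Lemma 2.1** *Let $X:V\to V$ be facial and Lipschitz on bounded sets.*

(a) *If $X(x+te)=X(x)$ for all $x\in V$ and $t\in\mathbb R$, then $X$ is affine.*

(b) *If $X$ is linear, then $\exp(tX)K=K$ for all $t\in\mathbb R$.*

*Proof* (a) Let $x(t)$ and $y(t)$ solve $\dot x=X(x)$ on a common interval, and put $d=x-y$. Suppose that a state $\rho$ attains $M(d)$ at some time. Then $h=M(d)e-d$ lies in $K$ and $\rho(h)=0$. Since $x+h=y+M(d)e$,
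$$\rho(X(x))=\rho(X(x+h))=\rho(X(y)).$$
By (F2), the continuous function $M(d(t))$ has right derivative zero, so it is constant. The same applies to $-d$. Hence $\|x(t)-y(t)\|$ is constant.

The solution starting at $0$ exists on some interval $[-T,T]$. Every other solution stays at a fixed distance from it, so it remains bounded and also exists on $[-T,T]$. The time-$t$ maps $\Psi_t$, $|t|\le T$, are therefore isometries of $V$ with inverses $\Psi_{-t}$. By the Mazur–Ulam theorem, a surjective isometry of a real normed space is affine. Thus $X=\lim_{t\to0}(\Psi_t-\mathrm{id})/t$ is affine.

(b) Take $y\in\operatorname{int}K$, and put $y(t)=\exp(tX)y$ and $\mu(t)=m(y(t))$. If $\rho$ attains $\mu(t)$, then $\rho$ vanishes on $y(t)-\mu(t)e\in K$, so $\rho(Xy(t))=\mu(t)\rho(Xe)$. By (F2), $\mu'_+\ge-\|X\||\mu|$. Hence $\mu(t)\ge\mu(0)\exp(-\|X\|t)>0$ for $t\ge0$. Take closures and apply the same argument to $-X$. □

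**Theorem 2.1** *Let $Q:V\to V$ be $K$-convex, and suppose that*
$$Q(x+te)=Q(x)+2tx+t^2e,\qquad 0\preceq Q(x)\preceq\|x\|^2e \tag{4}$$
*for all $x\in V$ and $t\in\mathbb R$. Then $V$ is of Jordan type, with $x^2=Q(x)$. Moreover, $V$ carries at most one such map $Q$.*

*Proof* By (F1), $Q$ is Lipschitz on bounded sets. The proof has five steps.

*Step 1: $Q$ is facial.* Let $h\in K$ and $r=\|h\|/2$, so that $\|h-re\|\le r$. By (4),
$$Q(\pm h)=Q(\pm(h-re))+2r(h-re)+r^2e\preceq 2rh.$$
Hence, if $\rho(h)=0$, then $\rho(Q(th))=0$ for every real $t$. For $0<\beta<1$, convexity gives
$$\rho\big(Q((1-\beta)x\pm h)\big)\le(1-\beta)\rho(Q(x))+\beta\rho(Q(\pm h/\beta))=(1-\beta)\rho(Q(x)).$$
Letting $\beta\to0$ yields $\rho(Q(x\pm h))\le\rho(Q(x))$. This holds for every $x$ and both signs, so equality holds.

*Step 2: uniqueness.* The difference of two such maps is facial and invariant under translation by multiples of $e$. By Lemma 2.1(a), it is affine. It is also $O(\|x\|^2)$ at the origin, so it vanishes.

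*Step 3: $Q$ is quadratic.* Fix $y$ and let $X(x)=Q(x+y)+Q(x-y)-2Q(x)$. This map is facial, and (4) gives $X(x+te)=X(x)$, so $X$ is affine. By convexity it takes values in $K$. Each $\rho\circ X$ is then a nonnegative affine function on $V$, hence constant. Therefore
$$Q(x+y)+Q(x-y)-2Q(x)=Q(y)+Q(-y). \tag{5}$$
For $A(x)=Q(x)-Q(-x)$, (5) gives $A(x+y)+A(x-y)=2A(x)$, and in particular $A(2x)=2A(x)$. Thus $A(x)=2^kA(2^{-k}x)\to0$ by (4). So $Q$ is even, and (5) is the parallelogram law. By the Jordan–von Neumann argument and continuity,
$$xy:=\tfrac12\big[Q(x+y)-Q(x)-Q(y)\big]$$
is a bounded commutative bilinear product with $x^2=Q(x)$. By (4), its unit is $e$.

*Step 4: commutators are derivations.* Write $L_xy=xy$. By Step 1, each $L_x$ is facial, so $\exp(tL_x)K=K$ by Lemma 2.1(b). For $t\geq0$ and $s=\sqrt t/k$,
$$U_t:=\exp(t[L_x,L_y])=\lim_{k\to\infty}\big(\exp(sL_x)\exp(sL_y)\exp(-sL_x)\exp(-sL_y)\big)^{k^2}.$$
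Interchanging $x$ and $y$ covers $t<0$, so $U_tK=K$ for all real $t$. Also $[L_x,L_y]e=0$. Thus $U_t$ fixes $e$ and is an isometry. The map $U_t^{-1}\circ Q\circ U_t$ satisfies the hypotheses of the theorem, so it equals $Q$ by Step 2. Hence $U_t$ preserves the product, and $[L_x,L_y]$ is a derivation.

*Step 5: the Jordan identity.* Put $x^3=x\,x^2$. The derivation rule $[L_x,L_y]x^2=2x\,([L_x,L_y]x)$, valid for all $y$, reads
$$L_{x^3}+2L_x^3=3L_xL_{x^2}. \tag{6}$$
This is the identity defining almost Jordan rings, which are Jordan when semiprime [18]. Here we can argue directly.

Let $D=[L_x,L_{x^2}]$. By (6), $[L_x,L_{x^3}]=3L_xD$, so both $D$ and $L_xD$ are derivations. Evaluating $L_xD$ on the product $x\,x^2$ by each of the two derivation rules gives
$$x\big((Dx)x^2\big)+x\big(x\,D(x^2)\big)=(x\,Dx)\,x^2+x\big(x\,D(x^2)\big),$$
that is, $D(Dx)=0$. Hence $\exp(tD)x=x+tDx$. Since $\exp(tD)$ is an isometry, $Dx=0$, which means $x\,x^3=x^2x^2$.

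This holds for every $x$. Differentiating it with respect to $x$ yields
$$L_{x^3}+L_xL_{x^2}+2L_x^3=4L_{x^2}L_x.$$
Together with (6), this gives $L_xL_{x^2}=L_{x^2}L_x$, the Jordan identity.

A complete order unit space with a Jordan product having unit $e$, in which $-e\preceq x\preceq e$ implies $0\preceq x^2\preceq e$, is a JB-algebra in the order unit norm [7, Theorem 1.11]. This applies by (4). The cone of squares is $K$, since both cones consist of those $x$ with $\big\|\,\|x\|e-x\big\|\le\|x\|$. □

An admissible extension lies below its chords by definition. It also lies above its tangents.

**Lemma 2.2** *Let $F$ be an admissible extension of $f:J\to\mathbb R$. Then $f$ is convex and*
$$F(x)\succeq f(t)e+f'_+(t)(x-te),\qquad\forall x\in S_J,\ t\in J. \tag{7}$$
*Moreover, $F$ is continuous, and it is bounded on $\{x\mid ae\preceq x\preceq be\}$ for all $a,b\in J$.*

*Proof* Restricting (2) to the axis shows that $f$ is convex. Suppose first that $f$ is differentiable at $t$, and let $y=x-te\ne0$. For small $\varepsilon>0$, (2) gives
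$$(1+\varepsilon)f(t)e\preceq\varepsilon F(x)+F(te-\varepsilon y).$$
Inequality (3) with endpoints $t\pm\varepsilon\|y\|$ gives
$$F(te-\varepsilon y)\preceq f(t)e-\varepsilon f'(t)y+o(\varepsilon)e.$$
Combining the two and letting $\varepsilon\to0$ proves (7). For general $t$, approach $t$ from the right through points of differentiability. Boundedness follows from (3) and (7), and continuity from (F1). □

**Theorem 2.2** *A complete order unit space is of Jordan type if and only if some nonaffine function on some open interval has an admissible extension.*

*Proof* In a JB-algebra,
$$\beta x^2+(1-\beta)y^2-(\beta x+(1-\beta)y)^2=\beta(1-\beta)(x-y)^2\succeq0,$$
and $(be-x)(x-ae)\succeq0$ when $ae\preceq x\preceq be$. So $x^2$ is an admissible extension of $t^2$.

Conversely, let $F$ be an admissible extension of a nonaffine function $f:J\to\mathbb R$. We construct a map satisfying the hypotheses of Theorem 2.1.

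*Step 1: smoothing along the axis.* We use the regularization familiar from matrix convexity [19]. Choose a compact interval $I\subset J$ on which $f$ is not affine, and $\delta>0$ with $I+[-2\delta,2\delta]\subset J$. For $\psi\in C_c^\infty(\operatorname{int}I)$, $\|y\|<\delta$ and $|s|<\delta$, put
$$G_\psi(y)=\int\psi(t)F(te+y)\,dt,\qquad g_\psi(s)=\int\psi(t)f(t+s)\,dt.$$
The function $g_\psi$ is smooth, and $g_\psi'=-g_{\psi'}$. If $\psi\ge0$, then $G_\psi$ is an admissible extension of $g_\psi$. In that case (7) at $t=0$, and (3) with endpoints $\pm\|y\|$, give
$$G_\psi(y)=g_\psi(0)e+g_\psi'(0)y+O(\|y\|^2). \tag{8}$$
Every $\psi$ is a difference of two nonnegative test functions, so (8) holds for all $\psi$.

Since $f$ is convex and not affine on $I$, we can fix $\varphi\ge0$ with $g_\varphi''(0)=\int\varphi''f=2$. Write $G=G_\varphi$ and $g=g_\varphi$. We have $G(y+se)=\int\varphi(t-s)F(te+y)\,dt$. Expanding $\varphi$ and using the boundedness of $F$ gives
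$$G(y+se)=G(y)-sG_{\varphi'}(y)+\tfrac12s^2G_{\varphi''}(y)+O(|s|^3).$$
By (8), $G_{\varphi'}(y)=-g'(0)e-2y+O(\|y\|^2)$ and $G_{\varphi''}(y)=2e+O(\|y\|)$. Therefore
$$G(y+se)=G(y)+sg'(0)e+2sy+s^2e+O\big((|s|+\|y\|)^3\big). \tag{9}$$

*Step 2: rescaling.* For $\varepsilon>0$ and $\|x\|<\delta/\varepsilon$, define the $K$-convex map
$$Q_\varepsilon(x)=\varepsilon^{-2}\big[G(\varepsilon x)-g(0)e-\varepsilon g'(0)x\big].$$
Apply (9), (7), and (3) with endpoints $\pm\varepsilon\|x\|$. Uniformly for bounded $x$ and $t$, we obtain
$$Q_\varepsilon(x+te)=Q_\varepsilon(x)+2tx+t^2e+O(\varepsilon),\qquad 0\preceq Q_\varepsilon(x)\preceq\big(\|x\|^2+O(\varepsilon)\big)e. \tag{10}$$
By (F1), on each bounded set the maps $Q_\varepsilon$ have a common Lipschitz constant for small $\varepsilon$.

*Step 3: convergence.* In infinite dimensions there is no compactness, so we use uniqueness instead. Let $\mathcal V$ be the Banach space of bounded sequences in $V$ modulo null sequences, with norm $\|[x_k]\|=\limsup\|x_k\|$. Give it the unit $[e,e,\dots]$ and the cone
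$$\mathcal K=\{[x_k]\mid\liminf m(x_k)\ge0\}.$$
This cone is closed and pointed, and its order unit norm is $\limsup\|x_k\|$. So $\mathcal V$ is a complete order unit space.

For a sequence $\varepsilon_k\to0^+$, put $\mathcal Q[x_k]=[Q_{\varepsilon_k}(x_k)]$, ignoring finitely many undefined terms. The common Lipschitz bound makes $\mathcal Q$ well defined. It is $\mathcal K$-convex, and it satisfies (4) by (10). By the uniqueness in Theorem 2.1, $\mathcal Q$ does not depend on the sequence $(\varepsilon_k)$. Evaluating it on a constant sequence shows that
$$\|Q_{\varepsilon_k}(x)-Q_{\varepsilon'_k}(x)\|\to0$$
for every $x\in V$ and any two positive null sequences. Hence $Q(x)=\lim_{\varepsilon\to0}Q_\varepsilon(x)$ exists in $V$. The map $Q$ is $K$-convex and satisfies (4), so Theorem 2.1 completes the proof. □

Once the algebra is available, the extension itself can be identified.

**Theorem 2.3** *Let $V$ be of Jordan type, and let $F$ be an admissible extension of $f:J\to\mathbb R$. Then $F(x)=f(x)$ whenever*
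$$[\,3m(x)-2M(x),\ 3M(x)-2m(x)\,]\subset J. \tag{11}$$
*In particular, this holds on a neighborhood of $Je$, and on all of $V$ if $J=\mathbb R$.*

*Proof* Put $a=m(x)$ and $b=M(x)$; we may assume $a<b$. For an integer $N\ge1$, let $\varepsilon=(b-a)/N$ and $t_i=a+i\varepsilon$. Constants below depend on $f$, $a$ and $b$, but not on $i$ or $N$.

For $0\le i<N$, define
$$f_i(s)=f(s)-f(t_i)-f_+'(t_i)(s-t_i),\qquad F_i(y)=F(y)-f(t_i)e-f'_+(t_i)(y-t_ie).$$
Then $F_i$ is an admissible extension of $f_i$, and $F_i\succeq0$ by (7). The function $f_i$ is nonnegative and vanishes at $t_i$. On the interval in (11), it is Lipschitz with a constant $C$. Put $\omega_i=f_i(t_i+3\varepsilon)$. Since $\omega_i\le3\varepsilon[f'_+(t_i+3\varepsilon)-f'_+(t_i)]$, telescoping gives
$$\sum_i\omega_i=O(1/N). \tag{12}$$

Using the Jordan calculus, let
$$h_i^+=(x-t_{i+1}e)_+,\qquad h_i^-=(t_ie-x)_+,\qquad k_i=x-t_ie-h_i^++h_i^-.$$
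Then $0\preceq k_i\preceq\varepsilon e$, and $x$ is the average of the three points
$$t_ie+3h_i^+,\qquad t_ie-3h_i^-,\qquad t_ie+3k_i.$$
Apply (3) for $F_i$ at these points, with the intervals $[t_i,3b-2a]$, $[3a-2b,t_i]$ and $[t_i,t_i+3\varepsilon]$, respectively. The resulting upper bounds are at most $3Ch_i^+$, $3Ch_i^-$ and $\omega_ie$. By convexity,
$$0\preceq F_i(x)\preceq C(h_i^++h_i^-)+\omega_ie. \tag{13}$$

Let $z=F(x)-f(x)$, so that $F_i(x)=z+f_i(x)$. Every term in (13) lies in the closed subalgebra generated by $e$, $x$ and $z$. A JB-algebra generated by the unit and two elements is isometrically isomorphic to a Jordan algebra of self-adjoint operators on a Hilbert space [8, Theorem 7.2.5]. We may therefore regard these terms as operators, with $e$ the identity.

Let $p_i$ be the spectral projection of $x$ for $[t_i,t_{i+1})$, the last interval being closed. Then $h_i^\pm p_i=0$, so (13) gives $\|p_iF_i(x)p_i\|\le\omega_i$. Since $F_i(x)$ is positive,
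$$\|F_i(x)p_i\|^2\le\|F_i(x)\|\,\|p_iF_i(x)p_i\|\le C'\omega_i.$$
Also $\|f_i(x)p_i\|\le\omega_i$. Hence $\|zp_i\|^2\le C''\omega_i$, and (12) yields
$$\|z\|^2=\Big\|\sum_i zp_iz\Big\|\le\sum_i\|zp_i\|^2=O(1/N).$$
Thus $z=0$. □

The following remarks show what can and cannot be relaxed.

(i) Neither (2) nor (3) alone restricts the cone. For any $V$, any convex $f$ and any state $\rho$, the extension $f(\rho(x))e$ is $K$-convex. The chord of $f$ over $[m(x),M(x)]$, evaluated at $x$, is an extension satisfying (3).

(ii) Condition (11) cannot simply be omitted. Take $K=\mathbb R^3_+$, $e=(1,1,1)$, $J=(0,1)$ and
$$F(x)=\big(x_1^2,\ \max\{x_2^2,\ x_2+x_3-x_1-1\},\ x_3^2\big).$$
This is a $K$-convex extension of $t^2$. It satisfies (3), because $0<a\le x_j\le b<1$ for all $j$ implies
$$x_2-\big[(a+b)x_2-ab\big]=x_2(1-b)+a(b-x_2)\le1-x_3+x_1.$$
At $x=(0.1,0.5,0.9)$, however, its second component is $0.3\ne0.25$.

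(iii) Matrix convexity of a fixed order is a local property [20, Corollary 9]. Theorem 2.3 therefore shows that, on Hermitian $n\times n$ matrices, $f$ has an admissible extension exactly when it is matrix convex of order $n$.

## 3 Inequalities associated with spectral decompositions

We now return to the question of the introduction. By a *spectral decomposition* on $V$ we mean a choice, for each $x$, of a finite representation
$$x=\sum_{i=1}^r\lambda_i(x)u_x^{(i)},\qquad e=\sum_{i=1}^ru_x^{(i)},\qquad m(x)=\lambda_1(x)\le\dots\le\lambda_r(x)=:\lambda_{\max}(x),$$
such that $u_x^{(i)}\in K$ for $i\ge2$ and $\lambda_{\max}(te)=t$. The length $r$ may depend on $x$, and no continuity or orthogonality is required. Formula (1) is an example for every $\theta$. When all spectral values of $x$ lie in the domain of $f$, put
$$f^K(x)=\sum_if(\lambda_i(x))u_x^{(i)}.$$

**Theorem 3.1** *Suppose that $V$ has a spectral decomposition with the following properties.*

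(a) *$x\preceq y$ implies $\lambda_{\max}(x)\le\lambda_{\max}(y)$.*

(b) *$f^K$ is $K$-convex on $S_J$ for some nonaffine $f:J\to\mathbb R$.*

*Then $V$ is of Jordan type, and $f^K(x)=f(x)$ whenever (11) holds.*

*Proof* By (a), $\lambda_{\max}(x)\le M(x)$, so all spectral values lie in $[m(x),M(x)]$. Thus $f^K$ is defined on $S_J$ and extends $f$. By (b), $f$ is convex.

Suppose $m(x)<M(x)$, and let $\ell$ be the chord of $f$ over $[m(x),M(x)]$. Then
$$\ell(x)-f^K(x)=\sum_{i}(\ell-f)(\lambda_i(x))\,u_x^{(i)}\in K,$$
because the first coefficient vanishes and the others are nonnegative. The chord over a larger interval dominates $\ell$ on $[m(x),M(x)]$, so (3) follows. For $x$ on the axis, (3) is just the convexity of $f$. Now apply Theorems 2.2 and 2.3. □

In particular, no spectral decomposition has both properties for a $p$-order cone with $p\ne2$ in dimension at least three, for the exponential cone, or for a nonsimplicial polyhedral cone.

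For the circular cone, the Jordan square is $x^2=(x_1^2+|x_2|^2\cot^2\theta,\ 2x_1x_2)$. It is also the chord of $f(t)=t^2$ over $[m(x),M(x)]$, evaluated at $x$. For this $f$, a direct computation gives
$$f^{\mathcal L_\theta}(x)-x^2=(\tan\theta-\cot\theta)\,|x_2|\,\big(x-\lambda_1(x)e\big).$$
So (3) holds exactly when $\theta\le45^\circ$. For $\theta<45^\circ$, Theorem 2.3 then rules out convexity, in agreement with [4].

For the remaining results we need the Jordan form of Kadison's inequality [21].

**Lemma 3.1** *Let $V$ be of Jordan type. If finitely many $u_i\in K$ satisfy $\sum u_i=e$, and $y=\sum t_iu_i$, then $y^2\preceq\sum t_i^2u_i$.*

*Proof* In a JB-algebra, the operator $P(z)=2L_z^2-L_{z^2}$ maps $K$ into $K$ [7, Theorem 1.25]. Since $P(te-y)=t^2\,\mathrm{id}-2tL_y+P(y)$, we get
$$0\preceq\sum_iP(t_ie-y)u_i=\sum_it_i^2u_i-y^2.\qquad\square$$

A *positive covariant calculus* on $V$ assigns to each $x$ a positive linear map $\Phi_x:C[m(x),M(x)]\to V$ such that
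$$\Phi_x(1)=e,\qquad\Phi_x(\iota)=x,\qquad\Phi_{\alpha x+te}(g)=\Phi_x\big(g(\alpha\,\cdot+t)\big)\quad(\alpha>0,\ t\in\mathbb R),$$
where $\iota(s)=s$. Segal's systems [9, 10] and the complete spaces with comparability of [12, Section 3.2] have such calculi. The standard deviation of $x$ in a state $\rho$ is
$$\sigma_\rho(x):=\big[\rho(\Phi_x(\iota^2))-\rho(x)^2\big]^{1/2}.$$

**Theorem 3.2** *For a positive covariant calculus on a complete order unit space, the following are equivalent.*

(a) *The map $x\mapsto\Phi_x(f)$ is $K$-convex on $S_J$ for some continuous nonaffine $f:J\to\mathbb R$.*

(b) *$\sigma_\rho(x+y)\le\sigma_\rho(x)+\sigma_\rho(y)$ for all $x,y\in V$ and $\rho\in\Sigma$.*

(c) *$V$ is of Jordan type, and $\Phi_x(g)=g(x)$ for all $x$ and $g$.*

*Proof* Under (c), $\sigma_\rho^2$ is a positive semidefinite quadratic form, which gives (b). Under (b), $\sigma_\rho$ is nonnegative and sublinear. Hence $\rho(\Phi_x(\iota^2))=\sigma_\rho(x)^2+\rho(x)^2$ is convex in $x$, which gives (a) with $f=\iota^2$.

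Assume (a). Then $x\mapsto\Phi_x(f)$ extends $f$, so $f$ is convex, and positivity of $\Phi_x$ gives (3). By Theorems 2.2 and 2.3, $V$ is of Jordan type and $\Phi_y(f)=f(y)$ near the axis.

Fix $x$, and take $I$, $\varphi$ and $g_\varphi$ as in the proof of Theorem 2.2. For small $\varepsilon$, covariance shows that $\Phi_x$ agrees with the Jordan calculus of $x$ on the functions $f(t+\varepsilon\,\cdot)$, $t\in I$. Integrating against $\varphi$, the two calculi agree on $g_\varphi(\varepsilon\,\cdot)$. They therefore agree on
$$\varepsilon^{-2}\big[g_\varphi(\varepsilon\,\cdot)-g_\varphi(0)-\varepsilon g_\varphi'(0)\iota\big],$$
which converges uniformly to $\iota^2$ on $[m(x),M(x)]$. Thus $\Phi_x(\iota^2)=x^2$.

The rest is the usual multiplicative domain argument. Let $\chi_i$ be the piecewise linear hat functions for a partition $(t_i)$ of $[m(x),M(x)]$. Apply Lemma 3.1 to $u_i=\Phi_x(\chi_i)$ with coefficients $g(t_i)$, and refine the partition. This gives $\Phi_x(g)^2\preceq\Phi_x(g^2)$ for every continuous $g$. Replacing $g$ by $\iota+sg$, we find
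$$0\preceq2s\big[\Phi_x(\iota g)-x\,\Phi_x(g)\big]+s^2\big[\Phi_x(g^2)-\Phi_x(g)^2\big],\qquad\forall s\in\mathbb R.$$
Hence $\Phi_x(\iota g)=x\,\Phi_x(g)$. It follows that $\Phi_x(\iota^k)=x^k$ for all $k$, and (c) follows by density of the polynomials. □

Thus the bilinearity that fails in the examples of [10, 11] is equivalent to the triangle inequality for standard deviations.

Finally, one might try to construct a decomposition by optimization. For $x\in S_J$, let $\mathcal M_f(x)$ be the set of finite sums $\sum f(t_i)u_i$ with
$$t_i\in J,\qquad u_i\in K,\qquad\sum u_i=e,\qquad\sum t_iu_i=x.$$

**Corollary 3.1** *Let $f:J\to\mathbb R$ be convex and nonaffine. If $\mathcal M_f(x)$ has a greatest lower bound in $(V,\preceq)$ for every $x\in S_J$, then $V$ is of Jordan type. Conversely, if $V$ is of Jordan type and $f(t)=t^2$ on $\mathbb R$, then the greatest lower bound exists and equals $x^2$.*

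*Proof* Let $F(x)$ be the greatest lower bound. We have $f(t)e\in\mathcal M_f(te)$, and Jensen's inequality in each state shows that it is a lower bound. So $F$ extends $f$. The right-hand side of (3) belongs to $\mathcal M_f(x)$, so (3) holds. Merging two representations shows that
$$\beta\mathcal M_f(x)+(1-\beta)\mathcal M_f(y)\subset\mathcal M_f(\beta x+(1-\beta)y).$$
Taking greatest lower bounds, first over $\mathcal M_f(x)$ and then over $\mathcal M_f(y)$, gives (2). Theorem 2.2 now applies.

Conversely, $x^2$ is a lower bound by Lemma 3.1. The choice $u_i=\chi_i(x)$, with hat functions as above, gives elements of $\mathcal M_f(x)$ converging to $x^2$. Since $K$ is closed, $x^2$ is the greatest lower bound. □

The conflict between the two ranges of angles in [4] is therefore not caused by the particular formula (1). On a cone that is not of Jordan type, every spectral decomposition in the above sense must give up either monotonicity of its largest spectral value or the cone convexity of all nonaffine functions.
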